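# Sharp Rank Conditions for Exactness Verification in the Dual LMI Approach to Robustness Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how far the rank condition of Ebihara, Onishi and Hagiwara can be weakened. That condition requires a solution of a dual linear matrix inequality (LMI) to be flat, and it certifies that an uncertain matrix has an imaginary eigenvalue for some admissible parameter. We consider matrices that depend affinely on parameters in a box, and multipliers of odd degree $N$. For a single parameter, we prove that a dual solution gives the same certificate whenever its $i$-th block rank increment is at most $N+1-2i$ for some $i$. In particular, every solution of rank below $(N+3)^2/4$ is a certificate, whatever the size of the matrix. For every odd $N$, we then construct a robustly stable system with a dual solution that misses each of these inequalities by exactly one. Hence the threshold is sharp, and no test that is monotone in the rank increments is more general. When the number of parameters is unrestricted, the sharp threshold drops to $N+2$.

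**Index Terms**—Block-moment matrices, dual linear matrix inequalities (LMIs), exactness verification, rank conditions, robust performance analysis.

## I. INTRODUCTION

Many robustness questions for linear time-invariant systems ask whether a parameter-dependent matrix can have an eigenvalue on the imaginary axis. Robust stability is of this form, and so is robust $H_\infty$ performance, through the Hamiltonian matrix. A polynomial multiplier that excludes such eigenvalues can be sought by solving an LMI. When this LMI is infeasible, one needs to know whether the specification really fails or the multiplier degree is merely too low.

The dual LMI carries information on this point. After the rank-one principle [2] and Scherer's verification test [3], Ebihara, Onishi and Hagiwara [1] showed that a worst case perturbation exists if the dual variable, a block-moment matrix, has the same rank as its preceding leading block. This is a counterpart of the flatness condition of polynomial optimization [4], [5]. Their experiments include many dual solutions that are not flat, and their test says nothing about these.

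For scalar moment matrices of order $k$, small rank is known to be a substitute for flatness. Blekherman [6] proved that rank at most $3k-3$ gives a representing measure for homogeneous moments when $k\ge3$. His result does not locate the support. Lasserre [7] located it under a stronger bound, which is rank at most $k$ for quadratic constraints. For the dual LMI of [1], whose order is $k=(N+1)/2$, rank at most $k$ also suffices, because some truncation is then flat. All these bounds are linear in $k$.

In robustness analysis, however, the existence of one worst case perturbation already settles the question. We determine exactly how large a rank guarantees it, for affine parameter dependence and odd degrees. The contributions are as follows.

*1) A Quadratic Rank Threshold for a Single Parameter:* Flatness is the last of $k+1$ inequalities on the rank increments, any one of which certifies a worst case perturbation. It follows that every solution of rank less than $(k+1)^2$ is a certificate.

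*2) Extremal Systems for Every Odd Degree:* We construct robustly stable single-parameter systems whose dual solutions violate all $k+1$ inequalities by one. A three-state system on which degree one fails was given in [8]. The present examples cover all odd degrees and have the least possible rank.

*3) A Linear Threshold for Arbitrarily Many Parameters:* Without a bound on the number of parameters, rank at most $2k$ gives a certificate, and rank $2k+1$ need not.

Several ideas are borrowed. Counting signs at conjugate pairs of points is used in [6], [9]. The passage from a matrix pencil to a sheaf on its spectral curve is classical [10]. Our examples were suggested by the description of rank-two bundles on the projective plane through commutators of rank two [11], and their analysis uses Nikishin's zero-counting argument [12].

We write $\mathrm{He}\{A\}=A+A^T$ and $j=\sqrt{-1}$. A bar over a polynomial conjugates its coefficients. The degree-$i$ part of a graded module $U$ is $U_i$. Hermitian forms are linear in the first argument, and the *radical* of such a form consists of the vectors orthogonal to all vectors. Standard facts on sheaves and their cohomology can be found in [13].

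## II. PROBLEM FORMULATION AND MAIN RESULTS

### A. Problem Formulation

Let $M(\theta)=M_0+\sum_{l=1}^L\theta_lM_l$ with $M_l\in\mathbf R^{n\times n}$, and let $\delta>0$. A *worst case perturbation* is a point $\theta\in[-\delta,\delta]^L$ at which $M(\theta)$ has an eigenvalue in $j\mathbf R$. There is no such point if a symmetric polynomial matrix $P$ satisfies

$$\mathrm{He}\{P(\theta)M(\theta)\}\prec0\quad\forall\theta\in[-\delta,\delta]^L.\tag{1}$$

Fix an odd degree $N=2k-1$ with $k\ge1$. For real symmetric $n\times n$ matrices $\mathcal H_\alpha$, indexed by multi-indices with $|\alpha|\le2k$, put
$$\mathcal H^{(i)}=[\mathcal H_{\alpha+\beta}]_{|\alpha|,|\beta|\le i},\qquad \mathcal H=\mathcal H^{(k)}.$$

*Dual LMI Problem:* Find $\mathcal H\ne0$ such that

$$\begin{gathered}\mathcal H\succeq0,\qquad[\delta^2\mathcal H_{\alpha+\beta}-\mathcal H_{\alpha+\beta+2e_l}]_{|\alpha|,|\beta|\le k-1}\succeq0\quad(l=1,\dots,L),\\ \mathrm{He}\Big\{M_0\mathcal H_\alpha+\sum_lM_l\mathcal H_{\alpha+e_l}\Big\}=0\quad(|\alpha|\le N).\end{gathered}\tag{2}$$

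This is [1, (3)] for $L=1$ and [1, (24)] for $N=1$. In general it is the dual of [1, (38)] with $N_1=N$ and $N_2=k-1$.

We call a solution of (2) *spurious* if no worst case perturbation exists. The *rank increments* of a solution are
$$h_0=\operatorname{rank}\mathcal H^{(0)},\qquad h_i=\operatorname{rank}\mathcal H^{(i)}-\operatorname{rank}\mathcal H^{(i-1)}\quad(1\le i\le k).$$
The condition in Theorems 1 and 5 of [1] is $h_k=0$.

*Problem:* How small can the rank increments of a spurious solution be?

### B. Main Results for a Single Parameter

**Theorem 1:** Let $L=1$, and let $\mathcal H$ solve (2). If

$$h_i\le2(k-i)\quad\text{for some }i\in\{0,\dots,k\},\tag{3}$$

then a worst case perturbation exists. In particular, one exists if $\operatorname{rank}\mathcal H<(k+1)^2=(N+3)^2/4$.

The second assertion follows from the first, since $1+3+\dots+(2k+1)=(k+1)^2$. The next result shows that none of the inequalities can be relaxed.

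**Theorem 2:** Let $L=1$, $\delta=1$ and $k\ge1$. Each of the following classes contains a pencil for which (2) has a solution with
$$(h_0,h_1,\dots,h_k)=(2k+1,2k-1,\dots,1).$$

i) Pencils of size $n=2N+6$ that have no imaginary eigenvalue for any real $\theta$.

ii) Pencils, of unrestricted size, that are Hurwitz stable on $[-\Delta,\Delta]$, where $\Delta\ge1$ is prescribed.

To express the resulting optimality, regard a *test* as a set of nonnegative integer vectors $(h_0,\dots,h_k)$. A test is *valid* if it contains the increment vector of no spurious solution, for any $n$. It is *monotone* if it is closed under decreasing entries. Flatness, the rank-one principle and every upper bound on the rank are monotone tests.

**Corollary 1:** For $L=1$, the test (3) is valid and monotone, and it contains every valid monotone test. The least rank of a spurious solution is exactly $(N+3)^2/4$.

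*Proof:* A vector that fails (3) dominates the vector of Theorem 2 entrywise. A monotone test containing it therefore cannot be valid. The rest is immediate from the two theorems. ∎

For example, at $N=3$ it suffices that $h_0\le4$, or $h_1\le2$, or $h_2=0$. Every solution of rank at most eight passes.

Unlike flatness, (3) does not come with a formula for the perturbation. None is needed in margin computation. Suppose that $\delta$ is the least value for which (2) is feasible, and that a solution satisfies (3). Then $\delta$ or $-\delta$ is a worst case perturbation, because one of smaller modulus would make (2) feasible for a smaller $\delta$ [1, Theorem 1].

### C. Operators Associated With a Dual Solution

In this subsection $L$ is arbitrary. Let $\mathcal B=\mathbf C[t,\theta_1,\dots,\theta_L]$ and $\mathcal S=\mathcal B[\omega]$, graded by total degree. The variable $t$ homogenizes, and $\omega$ stands for frequency. The space of rows $U=\mathcal B^{1\times n}$ is a graded $\mathcal S$-module under
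$$\omega u=-j\,u\Big(tM_0+\sum_l\theta_lM_l\Big).$$

For $u\in U_a$, let $u_\alpha$ be the coefficient of $t^{a-|\alpha|}\theta^\alpha$. Given a solution of (2), define
$$\ell(u,v)=\sum_{\alpha,\beta}u_\alpha\mathcal H_{\alpha+\beta}v_\beta^*\qquad(u\in U_a,\ v\in U_{2k-a}).$$
The constraints (2) say that $\ell$ is positive semidefinite on $U_k$ and that

$$\ell(\theta_lw,\theta_lw)\le\delta^2\ell(tw,tw),\qquad\ell(fu,v)=\ell(u,\bar fv).\tag{4}$$

Here $w\in U_{k-1}$, and $f\in\mathcal S$, $u$, $v$ are homogeneous with degrees adding to $2k$. For $0\le i\le k$ put
$$Z_i=\{u\in U_i:\ell(t^{k-i}u,t^{k-i}u)=0\}.$$

**Lemma 1:** We have $\ell(Z_i,U_{2k-i})=0$. For $i<k$, we have $\mathcal S_1Z_i\subset Z_{i+1}$, and $tu\in Z_{i+1}$ implies $u\in Z_i$.

*Proof:* The assertions about $t$ hold by definition, and the inequality in (4) gives $\theta_lZ_i\subset Z_{i+1}$. Thus $\mathcal B_{k-i}Z_i\subset Z_k$. Since $U_{2k-i}=\mathcal B_{k-i}U_k$, the first assertion follows from (4) and the Cauchy–Schwarz inequality. Then $\ell(\omega u,v)=\ell(u,\omega v)=0$ for $u\in Z_i$ and all $v\in U_{2k-i-1}$, so $\omega u\in Z_{i+1}$. ∎

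Let $E_k=U_k/Z_k$, with the inner product induced by $\ell$. Let $E_i$ be the image of $t^{k-i}U_i$, and let $E_{-1}=0$. Then $\dim E_i-\dim E_{i-1}=h_i$. By Lemma 1, the variables $\theta_l$ and $\omega$ induce maps $E_{k-1}\to E_k$ that send $E_i$ into $E_{i+1}$. Any two of these maps, $x$ and $y$, satisfy

$$\langle xu,v\rangle=\langle u,xv\rangle,\qquad\langle xu,yv\rangle=\langle yu,xv\rangle\qquad(u,v\in E_{k-1}).\tag{5}$$

**Lemma 2:** A worst case perturbation exists in each of the following cases.

i) For some $i<k$, the compressions of $\theta_1,\dots,\theta_L,\omega$ to $E_i$ have a common eigenvector.

ii) $h_k=0$, or $h_i\le1$ for some $i<k$.

*Proof:* i) Let $\xi$ be the eigenvector. Its eigenvalues $\theta_l^0,\omega^0$ are real by (5), and $|\theta_l^0|\le\delta$ by (4). For each of the maps $x$, we have $\langle xu,\xi\rangle=x^0\langle u,\xi\rangle$ on $E_i$. Define $z\in\mathbf C^n$ by $\langle u,\xi\rangle=uz$ for constant rows $u$. If $z=0$, then $\xi$ is orthogonal to $E_0,E_1,\dots,E_i$ in turn, which is impossible. Taking $x=\omega$ and $u$ constant gives $M(\theta^0)z=j\omega^0z$.

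ii) If $h_k=0$, take $i=k-1$. Let $X,Y$ be the compressions of $x,y$ to $E_i$, and let $\Pi$ be the projection onto $E_i^\perp$. By (5),
$$\langle(YX-XY)u,v\rangle=\langle\Pi yu,\Pi xv\rangle-\langle\Pi xu,\Pi yv\rangle.$$
If $h_k=0$, then $\Pi=0$ and the commutator vanishes. If $h_i\le1$, the commutator vanishes on $E_{i-1}$ and so has rank at most one. Being skew-Hermitian and traceless, it is again zero. Commuting Hermitian matrices have a common eigenvector, so i) applies. ∎

## III. EXACTNESS VERIFICATION WITHOUT FLATNESS

We now prove Theorem 1, so $L=1$. Put
$$q=\delta^2t^2-\theta^2,\qquad\chi=\det\big(\omega I+j(tM_0+\theta M_1)\big).$$
Call a homogeneous polynomial in $\mathcal S$ *admissible* if it is monic in $\omega$, with $\omega$-degree equal to its total degree, and has no zero in $\mathbf R^3\setminus\{0\}$ at which $q\ge0$. We have $\chi U=0$ by the Cayley–Hamilton theorem. If no worst case perturbation exists, then $\chi$ and its monic factors are admissible.

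The plan is to divide $U$ by null vectors of low degree. The quotient has one part supported at finitely many points and one supported on a curve, and we show that $\ell$ vanishes on both. Three lemmas are needed, whose proofs are in the Appendix. The first controls the quotient when consecutive increments differ by at most one.

**Lemma 3:** Suppose that $\mathcal H$ is spurious, $s<k$, and $h_{s+1}\ge h_s-1$. Let $K$ be the $\mathcal S$-submodule of $U$ generated by $Z_0,\dots,Z_{s+1}$. Then, for some $b\ge0$, $K$ is a free $\mathcal B$-module of rank $n-h_s+b$ with a homogeneous basis of degrees at most $s+b$.

The second lemma deals with the finite part.

**Lemma 4:** Let $W$ be a finite-dimensional $\mathcal S$-module annihilated by an admissible polynomial, on which some real $\tau\in\mathcal B_1$ acts as the identity. Let $[\cdot,\cdot]$ be a nondegenerate Hermitian form on $W$ for which $t,\theta,\omega$ are self-adjoint. Let $Y_0,Y_1$ be subspaces such that $tY_1\subset Y_0$, $[u,u]\ge0$ on $Y_0$, and $[qu,u]\ge0$ on $Y_1$. Then
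$$\dim Y_0+\dim Y_1\le\dim W.$$

The third lemma deals with the curve.

**Definition 1:** A *twisted bundle* is a vector bundle $F\cong\bigoplus_{i=1}^d\mathcal O(a_i)$ on the complex projective line $\mathbf P^1$, together with a map $\omega:F\to F(1)$. The characteristic polynomial of this map is denoted by $p_F\in\mathcal S_d$. A *positive form* on $F$ is a positive semidefinite Hermitian form on $H^0(F)$ such that

$$\langle xu,yv\rangle=\langle yu,xv\rangle,\qquad\langle\theta u,\theta u\rangle\le\delta^2\langle tu,tu\rangle\tag{6}$$

for all $u,v\in H^0(F(-1))$ and $x,y\in\{t,\theta,\omega\}$.

**Lemma 5:** Let $F$ be a twisted bundle of rank at most $2k$, with all $a_i\ge k$ and with $p_F$ admissible. Then every positive form on $F$ is zero.

*Proof of Theorem 1:* Suppose that $\mathcal H$ is spurious and satisfies (3). Let $s$ be the largest index with $h_s\le2(k-s)$. Lemma 2 gives $s<k$. By maximality,
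$$h_{s+1}\ge2(k-s)-1\ge h_s-1.$$
Take $K$ and $b$ from Lemma 3. By Lemma 1 and (4), $\ell$ vanishes whenever either argument lies in $K$.

*Step 1: Saturation.* Let
$$\tilde K=\{u\in U:fu\in K\text{ for some nonzero }f\in\mathcal B\}.$$
This is a graded $\mathcal S$-submodule. The quotient $U/\tilde K$ is torsion-free over $\mathcal B$, of rank $d=h_s-b$. Hence $\tilde K$ is the kernel of a map between graded free $\mathcal B$-modules, and it is free by Hilbert's syzygy theorem in two variables.

Let $p$ be the characteristic polynomial of $\omega$ on $U/\tilde K$. It is a monic factor of $\chi$ of degree $d$, and $pU\subset\tilde K$. Division by $p$ gives
$$K\subset pU+\sum_{a<d}\ \sum_{i\le s+1}\mathcal B\,\omega^aZ_i\subset\tilde K.$$
The middle module is generated in degrees at most $s+d$, and $K$ is generated in degrees at most $s+b$. Both have the same rank as $\tilde K$. So a homogeneous basis of $\tilde K$ has degrees at most $\sigma:=s+\min(b,d)$. Put $\beta:=s+b$. Since $b+d\le2(k-s)$,

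$$s\le\sigma\le\min(k,\beta),\qquad\sigma+\beta\le2k.\tag{7}$$

*Step 2: Extension of the form.* The module $T=\tilde K/K$ is the cokernel of a square matrix over $\mathcal B$ with nonzero determinant. Choose a real $\tau\in\mathcal B_1$ that does not divide this determinant. Then $\tau$ is injective on $T$. The bounds on the two bases show that $\dim T_i$ is constant for $i\ge\beta-1$. Thus the $T_i$ embed as an increasing chain of subspaces of
$$W=T/(\tau-1)T,$$
and $T_i=W$ for $i\ge\beta-1$.

For $f\in\mathcal B$, $u\in U_0$ and $w\in W$, define $[fu,w]=\ell(u,\bar fw)$, where $\bar fw\in W$ is represented in $T_{2k}$. This extends to a sesquilinear pairing of $U$ with $W$, across which $t$ and $\theta$ can be moved. By (4), it agrees with $\ell$ on $U_i\times T_{2k-i}$.

By (7), $T_{2k-i}=W$ for every $i\le s+1$. The case $i=1$ gives $[\omega u,w]=[u,\omega w]$, first for $u\in U_0$ and then for all $u\in U$. We also obtain $[Z_i,W]=0$ for $i\le s+1$. Therefore $[K,W]=0$. Since $[(\tau-1)U,W]=0$ as well, the pairing induces a sesquilinear form on $W$. Its Hermitian part makes $t,\theta,\omega$ self-adjoint and agrees with $\ell$ on $T_k$.

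*Step 3: The finite part.* Let $W'$ be the quotient of $W$ by the radical of this Hermitian form. Let $w_i$ be the dimension of the image of $T_i$ in $W'$, and put $\eta_i=w_i-w_{i-1}$. Lemma 4 gives
$$w_k+w_{k-1}\le\dim W'.$$

For $i\ge\sigma$, we have $T_{i+1}=\mathcal B_1T_i$. A linear form independent of $\tau$ therefore maps the $i$-th successive quotient of the chain onto the next one. Hence $\eta_\sigma\ge\eta_{\sigma+1}\ge\cdots$. Also, $\eta_i=0$ for $i\ge\beta$. If $\eta_k>0$, then $\beta>k$, and (7) yields
$$\dim W'-w_k\le(\beta-1-k)\eta_k<(k-\sigma)\eta_k\le w_{k-1},$$
a contradiction. So $\eta_k=0$ and $w_{k-1}=w_k=\dim W'$, which forces $W'=0$. We conclude that $\tilde K_k\subset Z_k$.

*Step 4: The curve.* Let $F$ be the sheaf of $U/\tilde K$ on $\mathbf P^1$, tensored with $\mathcal O(k)$. It is a twisted bundle of rank $d\le2k$, and $p_F=p$ is admissible. As a quotient of $\mathcal O(k)^n$, it has all $a_i\ge k$.

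Since $\tilde K$ has a basis of degrees at most $k$, the first cohomology of its sheaf vanishes in twists $k-1$ and $k$. Thus
$$H^0(F(-1))=(U/\tilde K)_{k-1},\qquad H^0(F)=(U/\tilde K)_k.$$
By Step 3, $\ell$ induces a positive form on $F$. This form is zero by Lemma 5. Hence $\mathcal H=0$, a contradiction. ∎

*Remark 1:* The proof also applies if $h_s=h_{s+1}\le2k$ for some $s<k$. In that case $b=0$ in the proof of Lemma 3, so (7) and $d\le2k$ hold. This additional test is not monotone. It shows that monotonicity cannot be omitted from Corollary 1 when $k\ge2$.

## IV. CONSTRUCTION OF EXTREMAL SYSTEMS

### A. Two Matrices With a Commutator of Rank Two

Let $m=(k+1)^2$. Choose sets $X\subset[-1,0)$ and $Y\subset(0,1]$ with $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ elements, respectively. Index the coordinates of $\mathbf R^m$ by $X\cup Y$, and let $\Omega$ be the diagonal matrix of these points. Define a skew-symmetric matrix $\Gamma$ by
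$$\Gamma_{xy}=-\Gamma_{yx}=\frac1{x-y}\qquad(x\in X,\ y\in Y),$$
with all other entries zero. If $\phi$ and $\psi$ are the indicator vectors of $X$ and $Y$, then

$$\Omega\Gamma-\Gamma\Omega=\phi\psi^T+\psi\phi^T.\tag{8}$$

Assign *level* $a+b$ to $\Omega^a\Gamma^b\phi$, and level $a+b+1$ to $\Omega^a\Gamma^b\psi$. There are $(i+1)^2$ such vectors of level at most $i$. The following lemma is proved in the Appendix.

**Lemma 6:** The vectors of level at most $k$ form a basis of $\mathbf R^m$.

Let $D_i$ be the span of the vectors of level at most $i$, with $D_{-1}=0$. By (8), moving $\Gamma$ past $\Omega^a$ creates only terms of level at most $a$. Hence $\Omega$ and $\Gamma$ map $D_i$ into $D_{i+1}$.

For $i\le k$, Lemma 6 identifies $D_i/D_{i-1}$ with the pairs of forms of degrees $i$ and $i-1$ in two commuting variables $\mathsf x,\mathsf y$. For $i<k$, the maps induced by $\Omega$ and $\Gamma$ from $D_i/D_{i-1}$ to $D_{i+1}/D_i$ are multiplication by $\mathsf x$ and $\mathsf y$.

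### B. Proof of Theorem 2

*Step 1: The dual variable.* Put $G_i=D_{k-1-i}^\perp$ for $0\le i\le k$, so that
$$\dim G_i=(k+1)^2-(k-i)^2.$$
For $i<k$, transposition shows that $\Omega$ and $\Gamma$ map $G_i$ into $G_{i+1}$. The orthogonal complement of $G_i+\Omega G_i$ is $\{v\in D_{k-1-i}:\Omega v\in D_{k-1-i}\}$. This equals $D_{k-2-i}$, because multiplication by $\mathsf x$ is injective. Thus $G_{i+1}=G_i+\Omega G_i$.

Let the rows of $V\in\mathbf R^{(2k+1)\times m}$ be a basis of $G_0$, and set
$$\mathcal H_i=V\Omega^iV^T\qquad(0\le i\le2k).$$
The inequalities in (2) hold with $\delta=1$, since $\|\Omega\|\le1$. Moreover, $\operatorname{rank}\mathcal H^{(i)}=\dim G_i$, so $h_i=2(k-i)+1$.

*Step 2: The equalities.* The rows of $V\Gamma$ lie in $G_1$. The $4k+2$ rows of $V$ and $V\Omega$ span $G_1$, which has dimension $4k$. So there are real pencils $A(\theta)=A_0+\theta A_1$ and $R(\theta)=R_0+\theta R_1$ such that

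$$A_0V+A_1V\Omega=V\Gamma,\qquad R_0V+R_1V\Omega=0,\tag{9}$$

where the two rows of $[R_0\ R_1]$ span all relations among the rows of $V$ and $V\Omega$.

Clearly $R_0\mathcal H_i+R_1\mathcal H_{i+1}=0$. By (8) and (9),
$$\mathrm{He}\{A_0\mathcal H_i+A_1\mathcal H_{i+1}\}=-\sum_{a+b=i-1}V\Omega^a(\phi\psi^T+\psi\phi^T)\Omega^bV^T.$$
We have $V\Omega^a\phi=0$ for $a\le k-1$, and $V\Omega^a\psi=0$ for $a\le k-2$. A nonzero term therefore requires $a+b\ge2k-1$. Hence the sum vanishes for all $i\le N$.

*Step 3: Observability.* We claim that, for all $\theta,\lambda\in\mathbf C$,

$$A(\theta)z=\lambda z,\quad R(\theta)z=0\quad\Longrightarrow\quad z=0.\tag{10}$$

Complexify all spaces. By the choice of $R$, there is $\xi\in\mathbf C^m$ with $z=V\xi$ and $\theta z=V\Omega\xi$. Then (9) gives $V\Gamma\xi=\lambda V\xi$. So the vectors
$$v_1=(\Omega-\theta I)\xi,\qquad v_2=(\Gamma-\lambda I)\xi$$
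belong to $\ker V=D_{k-1}$. Among all choices of $\xi$, take one for which $v_1,v_2\in D_i$ with $i\ge-1$ least. By (8),
$$(\Omega-\theta I)v_2-(\Gamma-\lambda I)v_1\in\operatorname{span}\{\phi,\psi\}.$$

Suppose that $i\ge1$. The classes of $v_1,v_2$ in $D_i/D_{i-1}$ then satisfy $\mathsf x[v_2]=\mathsf y[v_1]$. Hence $[v_1]=\mathsf x[v]$ and $[v_2]=\mathsf y[v]$ for some $v\in D_{i-1}$. Replacing $\xi$ by $\xi-v$ lowers $i$, a contradiction.

Thus $v_1$ and $v_2$ are multiples of $\phi$. They are zero, since $\phi,\psi,\Omega\phi,\Gamma\phi$ are independent. A nonzero $\xi$ would then be a common eigenvector of $\Omega$ and $\Gamma$. But every eigenvector of $\Omega$ is supported at one point, and $\Gamma$ maps it to a nonzero vector supported on the other of the sets $X,Y$. This proves (10).

*Step 4: Proof of i).* Take
$$M(\theta)=\begin{bmatrix}A(\theta)&I&0\\0&-A(\theta)^T&R(\theta)^T\\R(\theta)&0&-I_2\end{bmatrix},$$
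which has size $4k+4=2N+6$. By Step 2, the matrices $\operatorname{diag}(\mathcal H_i,0,0)$ solve (2), with unchanged increments.

Let $\theta$ be real, and suppose that $M(\theta)$ maps $(z,y,w)$ to $j\omega(z,y,w)$ with $\omega$ real. Then
$$(j\omega I-A)z=y,\qquad(j\omega I+A^T)y=R^Tw,\qquad(1+j\omega)w=Rz.$$
These equations give
$$-\|y\|^2=z^*R^Tw=\frac{\|Rz\|^2}{1+j\omega}.$$
Taking real parts yields $y=0$ and $Rz=0$. Then $w=0$, and $z=0$ by (10).

*Step 5: Proof of ii).* By (10), the pair $(R(\theta),A(\theta))$ is observable for every $\theta$. The filter Riccati equation with identity weights gives a stabilizing output injection that is continuous in $\theta$. Uniform approximation then gives a polynomial $J(\theta)=\sum_{i=0}^cJ_i\theta^i$ such that $A+JR$ is Hurwitz stable on $[-\Delta,\Delta]$. Let $M(\theta)$ be the system matrix of
$$\dot z=A(\theta)z+\sum_{i=0}^cJ_iw_i,\qquad\varepsilon\dot w_0=R(\theta)z-w_0,\qquad\varepsilon\dot w_i=\theta w_{i-1}-w_i\quad(1\le i\le c).$$
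It is affine in $\theta$, and the $\mathcal H_i$ padded with zeros again solve (2).

An eigenvalue $\lambda$ of $M(\theta)$ with $\operatorname{Re}\lambda\ge0$ is also an eigenvalue of
$$A(\theta)+\sum_iJ_i\theta^i(1+\varepsilon\lambda)^{-i-1}R(\theta).$$
Since $|1+\varepsilon\lambda|\ge1$, such eigenvalues are bounded uniformly in $\varepsilon>0$ and $|\theta|\le\Delta$. If they existed for a sequence $\varepsilon\to0$, a limit point would contradict the stability of $A+JR$. So $M(\theta)$ is Hurwitz stable on $[-\Delta,\Delta]$ for small $\varepsilon$. ∎

### C. Illustration and Consequences

For $N=1$, take $X=\{-1,-\frac12\}$ and $Y=\{\frac12,1\}$. Up to a scalar factor in $A$, the construction gives
$$A(\theta)=\begin{bmatrix}0&-2&-1\\16+20\theta&0&0\\11+14\theta&0&0\end{bmatrix},\qquad R(\theta)=\begin{bmatrix}0&2\theta-1&0\\0&0&\theta-1\end{bmatrix},$$
$$\mathcal H_0=\operatorname{diag}(2,1,1),\quad\mathcal H_1=\operatorname{diag}(-\tfrac32,\tfrac12,1),\quad\mathcal H_2=\operatorname{diag}(\tfrac54,\tfrac14,1).$$
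The increments are $(3,1)$, and the equalities can be checked by hand.

*Remark 2:*

1) In each example, the $\mathcal H_i$ are moments of a positive matrix measure on $X\cup Y\subset[-1,1]$. Integrating (1) against this measure shows that no multiplier of degree at most $N$ exists. Thus a degree that suffices for all pencils of size $n$ must grow at least linearly in $n$, even among pencils whose true margin is infinite.

2) The threshold is also sharp for robust $H_\infty$ analysis. Take the stable system of Step 5, any input matrix $B$, and an output matrix $C$ that reads only the states $w_i$. The padded solution satisfies (2) for the Hamiltonian pencil $\begin{bmatrix}M&BB^T/\gamma^2\\-C^TC&-M^T\end{bmatrix}$ at every level $\gamma>0$. It is spurious whenever $\gamma$ exceeds the worst case norm.

## V. MULTIPLE UNCERTAIN PARAMETER CASES

Theorem 1 relies on there being only one parameter besides the frequency. When $L$ is unrestricted, the elementary Lemma 2 already gives the best monotone test.

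**Theorem 3:** Let $k\ge1$ and $N=2k-1$.

i) For every $L$, a solution of (2) certifies a worst case perturbation if $h_k=0$, or if $h_i\le1$ for some $i<k$. In particular, it does so if $\operatorname{rank}\mathcal H\le N+1$.

ii) For some $L$ depending on $k$, there is an affine $M(\theta)$ that is Hurwitz stable on $[-1,1]^L$ and for which (2), with $\delta=1$, has a solution with increments $(2,\dots,2,1)$ and rank $N+2$.

*Proof:* Part i) follows from Lemma 2. For ii), put $\varphi_a=2\pi a/(2k+1)$ for $a=0,\dots,2k$. Let $\mathcal F_i$ be the span of the functions $e^{j\nu\varphi}$ with $\nu=\pm\frac12,\dots,\pm(i+\frac12)$. It has dimension $2i+2$, and a nonzero member has at most $2i+1$ zeros in $[0,2\pi)$.

On $\mathcal F_{k-1}$, consider the form

$$\sum_a\big(1-\rho^2\cos^2(\varphi_a-\zeta)\big)|f(\varphi_a)|^2.\tag{11}$$

For $\rho=1$, at most one weight vanishes, since $2k+1$ is odd. So the form is positive definite for every real $\zeta$. By compactness, the same holds for some $\rho>1$ and all $\zeta$.

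Choose $L\ge2$ with $\rho\cos(\pi/(2L))>1$, and define
$$\vartheta_l(\varphi)=\rho\cos(\varphi-\pi l/L)\quad(1\le l\le L),\qquad z(\varphi)=\begin{bmatrix}\cos(\varphi/2)\\ \sin(\varphi/2)\end{bmatrix}.$$
The plane curve $\vartheta$ misses $[-1,1]^L$. Put
$$\mathcal H_\alpha=\sum_a\vartheta(\varphi_a)^\alpha z(\varphi_a)z(\varphi_a)^T.$$
As $u$ ranges over polynomial rows of degree at most $i$, the function $u(\vartheta)z$ ranges over $\mathcal F_i$. Hence $\operatorname{rank}\mathcal H^{(i)}=\min(2i+2,2k+1)$, and (11) gives the localizing inequalities in (2).

Choose linear functions $c(\theta)$ and $s(\theta)$ that equal $\cos\varphi$ and $\sin\varphi$ on the curve. Choose linear functions $g_1,\dots,g_{L-2}$ whose common zero set is its plane. Let $R(\theta)$ be obtained by stacking
$$\begin{bmatrix}c-1&s\\s&-c-1\end{bmatrix},\quad g_1I_2,\ \dots,\ g_{L-2}I_2.$$
Then $R(\vartheta(\varphi))z(\varphi)=0$, and $R(\theta)$ is injective at all real points off the curve. Take
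$$M(\theta)=\begin{bmatrix}0&-R(\theta)^T\\R(\theta)&-I\end{bmatrix}.$$
The padded moments satisfy the equalities in (2). An eigenvector $(v,w)$ with eigenvalue $\lambda$ satisfies
$$\operatorname{Re}\lambda\,(\|v\|^2+\|w\|^2)=-\|w\|^2.$$
If $\operatorname{Re}\lambda\ge0$, then $w=0$ and $R(\theta)v=0$, which is impossible on the box. ∎

## VI. CONCLUSION

For affine parameter dependence and odd degree $N$, we have identified the most general valid monotone test on the rank increments of a dual solution, both for one parameter and for arbitrarily many. The least rank of a spurious solution is $(N+3)^2/4$ in the first case and $N+2$ in the second. We have not determined the thresholds for a fixed number $L\ge2$ of parameters, for even degrees, or for rational parameter dependence.

## APPENDIX

### Proof of Lemma 3

Let $K^{(i)}$ be the $\mathcal B$-module generated by $Z_0,\dots,Z_i$. Its part of degree $a\le i$ is $Z_a$. By Lemma 1, the map that sends $u\in Z_i$ to its coefficient of $\theta^i$ has kernel $tZ_{i-1}$. Its image therefore has dimension $n-h_i$, and these images increase with $i$. Lifting successive extensions of a basis gives generators of $K^{(i)}$ that are independent at $t=0$. Thus $K^{(i)}$ is free of rank $n-h_i$, with a basis of degrees at most $i$ that extends to a basis of $K^{(i+1)}$.

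Lemma 1 gives $\omega K^{(s)}\subset K^{(s+1)}$. If $h_{s+1}=h_s$, then $K=K^{(s)}$ and $b=0$ works. Otherwise, $K^{(s+1)}=K^{(s)}\oplus\mathcal Bg$ with $\deg g=s+1$. Take the largest $b\ge1$ for which the sum
$$K'=K^{(s)}\oplus\mathcal Bg\oplus\dots\oplus\mathcal B\omega^{b-1}g$$
is direct. It suffices to show that $\omega^bg\in K'$, for then $K=K'$.

Suppose not. The expansion of $\omega^bg$ in the basis of $K'$ has homogeneous rational coefficients, and some coefficient has a pole along a linear form $x\in\mathcal B_1$. Choose $y\in\mathcal B_1$ independent of $x$, taking $y=t$ if possible, and set $y=1$.

Let the rows of $\Psi(x)$ be the basis of $K'$, with $\omega^{b-1}g$ last. Let $e$ be the last coordinate column. Then
$$\omega\Psi=(\Phi+x^{-\mu}ec)\Psi,$$
where $\Phi$ is polynomial with last row zero, $\mu\ge1$, and the rational row $c$ is finite and nonzero at $x=0$. A subscript $0$ on $\Phi,\Psi,c$ will denote evaluation at $x=0$.

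The characteristic polynomial of $\Phi+x^{-\mu}ec$ is
$$\det(\lambda I-\Phi)\,\big(1-x^{-\mu}c(\lambda I-\Phi)^{-1}e\big).$$
It is a monic factor of $\chi$, so by Gauss's lemma it has no pole at $x=0$. Therefore $c_0\Phi_0^ie=0$ for all $i\ge0$.

Next, $c\Psi=x^\mu\omega^bg$ gives $c_0\Psi_0=0$. If a constant row $r$ satisfies $re=0$ and $r\Psi_0=0$, then $r\Phi\Psi=\omega(r\Psi)$ gives $r\Phi_0\Psi_0=0$. Hence all the rows $c_0\Phi_0^i$ annihilate both $e$ and $\Psi_0$. Their span is nonzero and invariant under $\Phi_0$, so it contains $r\ne0$ with
$$r\Phi_0=\omega^0r,\qquad re=0,\qquad r\Psi_0=0.$$

For $1\le i<b$, the eigenvalue equation says that the coordinate of $r$ at $\omega^{i-1}g$ is $\omega^0$ times its coordinate at $\omega^ig$. Since $re=0$, the coordinates at $g,\dots,\omega^{b-1}g$ all vanish. Homogenizing $r\Psi$ to degree $s$ thus gives $\kappa\in Z_s$ with
$$\kappa\notin xK^{(s)},\qquad\kappa\in xU,\qquad(\omega-\omega^0y)\kappa\in xK^{(s+1)}.$$
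Write $\kappa=xu$. Then $s\ge1$ and $u\notin Z_{s-1}$, while $xu$ and $(\omega-\omega^0y)u$ lie in $Z_s$.

By Lemma 1, $x$ is not a multiple of $t$. So $y=t$, and $x$ is a multiple of some $\theta-\theta^0t$. The class of $u$ in $E_{s-1}$ is then a common eigenvector of $\theta$ and $\omega$. By Lemma 2, $\mathcal H$ is not spurious, a contradiction. ∎

### Proof of Lemma 4

Every joint eigenvalue $\zeta$ of $(t,\theta,\omega)$ satisfies $\tau(\zeta)=1$. Admissibility gives $q(\zeta)<0$ when $\zeta$ is real. A small increase of $\delta$ preserves these inequalities and makes $q$ invertible on $W$. It also preserves $[qu,u]\ge0$ on $Y_1$, since $tY_1\subset Y_0$.

Decompose $W$ into joint generalized eigenspaces $W_\zeta$. For both nondegenerate forms $[\cdot,\cdot]$ and $[q\cdot,\cdot]$, the spaces $W_\zeta$ and $W_{\zeta'}$ are orthogonal unless $\zeta'=\bar\zeta$. If $\zeta$ is not real, both forms therefore have signature zero on $W_\zeta\oplus W_{\bar\zeta}$. If $\zeta$ is real, the segment from $q$ to $-I$ consists of invertible operators on $W_\zeta$, so the two forms have opposite signatures there.

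The two positive indices consequently add up to $\dim W$. A nonnegative subspace of a nondegenerate form has dimension at most its positive index, and the result follows. ∎

### Proof of Lemma 5

For a twisted bundle of rank $d$, put
$$\nu(F)=\sum_i(2a_i+1)-d^2=2\deg F+d-d^2.$$
We prove two claims, in which irreducibility is over $\mathbf C$.

*Claim A:* If $\nu(F)>0$, then $F$ has an $\omega$-invariant subbundle $F'$ with $p_{F'}$ irreducible and $\nu(F')>0$.

*Claim B:* If $p_F$ is irreducible and admissible and $\nu(F)>0$, then all $a_i\ge1$ and every positive form on $F$ is zero.

They imply the lemma by induction on $d$. Indeed, for $d\ge1$ its hypotheses give $\nu(F)\ge d(2k+1-d)>0$. Take $F'$ from Claim A. By Claim B, $H^0(F')$ lies in the radical of the given form, and $H^1(F')=H^1(F'(-1))=0$. So the form descends to a positive form on $F/F'$. This bundle satisfies the same hypotheses and has smaller rank.

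*Proof of Claim A:* Replace $F$ by an invariant subbundle of least rank with $\nu>0$. Saturation does not decrease $\nu$, so every invariant subsheaf of smaller rank has $\nu\le0$.

Let $f$ be a monic irreducible factor of $p_F$, of degree $e$. The rank $d_1$ of $F_1=\ker f$ is a positive multiple of $e$. Suppose that $d_2=d-d_1>0$. The image $F_2$ of $f:F(-e)\to F$ has rank $d_2$ and degree $\deg F-\deg F_1-ed_2$. Then
$$\nu(F_1)+\nu(F_2)=\nu(F)+2d_2(d_1-e)>0,$$
a contradiction. Hence $fF=0$, and $e$ divides $d$.

Suppose that $d\ge2e$. The largest splitting degree $a$ satisfies $a>(d-1)/2>e-1$. The summand $\mathcal O(a)$ generates an invariant subsheaf $\bigoplus_{i=0}^{e-1}\mathcal O(a-i)$, for which $\nu=2e(a-e+1)>0$. This is again a contradiction, so $p_F=f$.

*Proof of Claim B:* Write $p=p_F$, and order the $a_i$ decreasingly. If $a_i\ge a_{i+1}+2$, the first $i$ summands form an invariant subbundle, contrary to irreducibility. So consecutive degrees differ by at most one; we say that they have *no gaps*. Hence $\deg F\le da_d+d(d-1)/2$, and $\nu(F)>0$ gives $a_d\ge1$.

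*Step 1: A functional representing the form.* Let $\bar F$ have the same splitting as $F$, with the conjugate map $\omega$. On $\mathcal P=F\otimes\bar F$, put $\omega_1=\omega\otimes1$ and $\omega_2=1\otimes\omega$. Let $\mathcal N$ and $\mathcal Q$ be the kernel and cokernel of
$$\omega_1-\omega_2:\mathcal P(-1)\to\mathcal P.$$

By (6) for the pair $t,\theta$, each block of the Gram matrix in the monomial basis is Hankel. Hence $\langle u,v\rangle=\lambda(u\otimes\bar v)$ for a linear functional $\lambda$ on $H^0(\mathcal P)$. As all $a_i\ge1$, the space $H^0(\mathcal P(-1))$ is spanned by the sections $xu\otimes\bar v$ with $x\in\{t,\theta\}$ and $u,v\in H^0(F(-1))$. So (6) also shows that $\lambda$ annihilates $(\omega_1-\omega_2)H^0(\mathcal P(-1))$.

We next show that $H^1(\mathcal N)=0$. If $p\ne\bar p$, these polynomials are coprime and $\mathcal N=0$. If $p=\bar p$, the polynomial
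$$\frac{p(t,\theta,\omega_1)-p(t,\theta,\omega_2)}{\omega_1-\omega_2}$$
defines a map $\mathcal P(-d)\to\mathcal N$ that vanishes on the image of $\omega_1-\omega_2$. This map is generically onto, because $p$ has simple roots in $\omega$ at a general point of $\mathbf P^1$.

If $H^1(\mathcal N)\ne0$, Serre duality gives a nonzero map $\mathcal N\to\mathcal O(-2)$. Composition yields a nonzero map $F\to\bar F^*(d-2)$ with invariant kernel. It is injective by irreducibility, so $2\deg F\le d(d-2)$. This contradicts $\nu(F)>0$.

Since $H^1(\mathcal N)=0$, the kernel of $H^0(\mathcal P)\to H^0(\mathcal Q)$ is $(\omega_1-\omega_2)H^0(\mathcal P(-1))$. We may therefore regard $\lambda$, after a linear extension, as a functional on $H^0(\mathcal Q)$.

*Step 2: The case $p\ne\bar p$.* The sheaves $\mathcal Q$ and $F/\bar pF(-d)$ are supported at the zeros of the resultant of $p$ and $\bar p$ with respect to $\omega$. Choose a real $\tau\in\mathcal B_1$ that does not divide this resultant. On the module of sections of $F$ over the chart $\tau=1$, take the Hermitian part of $\lambda(u\otimes\bar v)$. It extends the given form and makes $t,\theta,\omega$ self-adjoint. Its radical contains all multiples of $\bar p$, since both $p$ and $\bar p$ annihilate $\mathcal Q$.

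Let $W$ be the finite-dimensional quotient by this radical, and let $\Lambda\cong\bigoplus_i\mathcal O(b_i)$ be the kernel of $F\to W$. This subsheaf is invariant and has characteristic polynomial $p$, so the $b_i$ have no gaps. Also,
$$\dim W=\deg F-\deg\Lambda\le d^2.$$

Apply Lemma 4 to the images of $H^0(F)$ and $H^0(F(-1))$ in $W$. This gives
$$\sum_i(2a_i+1)-\sum_i\max(2b_i+1,0)\le\sum_i(a_i-b_i).$$
Together with $\nu(F)>0$, it yields

$$d^2<\sum_i(2a_i+1)\le\sum_i|2b_i+1|.\tag{12}$$

If all $b_i<0$, the last sum is at most $2d^2-\sum_i(2a_i+1)<d^2$. If $d_+>0$ of the $b_i$ are nonnegative and $d_->0$ are negative, the absence of gaps bounds it by $d_+^2+d_-^2<d^2$. So all $b_i\ge0$. Then (12) gives $\deg\Lambda\ge\deg F$. Hence $W=0$, and the form is zero.

*Step 3: The case $p=\bar p$.* Increase $\delta$ slightly so that $p(1,\delta,\cdot)$ has simple roots. This preserves admissibility and (6). Consider the curve
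$$\Sigma=\{(t:\theta:\omega:z)\in\mathbf P^3:\ p=0,\ z^2=q\}.$$
It is finite and flat over $\mathbf P^1$. It is integral, because $q/t^2$ has a simple zero on the curve $p=0$ and so is not a square there. As a complete intersection of degrees $d$ and $2$, it has arithmetic genus $\gamma=(d-1)^2$. By admissibility, it has no real point.

The sheaf $\mathcal G=F\oplus zF(-1)$ is torsion-free of rank one on $\Sigma$, and

$$\dim H^0(\mathcal G)=\sum_i(2a_i+1)\ge d^2+1\ge\gamma+2.\tag{13}$$

We have $\mathcal G\otimes_\Sigma\bar{\mathcal G}=\mathcal Q\oplus z\mathcal Q(-1)$. Extend $\lambda$ by zero on the second summand. For $w=u+zv\in H^0(\mathcal G)$,
$$\lambda(w\otimes\bar w)=\langle u,u\rangle+\delta^2\langle tv,tv\rangle-\langle\theta v,\theta v\rangle\ge0.$$
Let $\mathcal Z$ be the radical of this semidefinite form. It suffices to prove that $\mathcal Z=H^0(\mathcal G)$.

We use two classical facts.

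- *Witt [14]:* In the function field of a smooth projective geometrically irreducible real curve without real points, $-1$ is a sum of two squares.
- *Rosenlicht [15]:* The line bundles of degree $a$ on an integral complex projective curve of arithmetic genus $\gamma$ form an irreducible variety $\mathrm{Pic}^a$. For $a\ge\gamma$, the map sending $a$ smooth points to the class of their sum is dominant.

Witt's theorem, applied to the normalization of $\Sigma$, gives $g\in\mathbf C(\Sigma)$ with $g\bar g=-1$. We may assume that $g$ is a unit at every singular point. To arrange this, select one point from each conjugate pair of singular points. By weak approximation, choose a function $r$ that agrees to high order with $1/g$ on the branches at the selected points, and with $1$ on the conjugate branches. Replace $g$ by $gr/\bar r$. The new function is congruent to $1$ modulo the conductor at the selected points, so it is a unit there. The identity $g\bar g=-1$ then covers their conjugates.

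If $D_0$ is the polar divisor of $g$, then $\operatorname{div}g=\bar D_0-D_0$. Let $D=D_0+D_1+\bar D_1$, where $D_1$ is any divisor on the smooth locus. For $f\in H^0(\mathcal O(D))$, we also have $g\bar f\in H^0(\mathcal O(D))$. For $w\in H^0(\mathcal G(-D))$,
$$fw\otimes\overline{fw}+g\bar fw\otimes\overline{g\bar fw}=0$$
in $\mathcal G\otimes_\Sigma\bar{\mathcal G}$. This identity holds near singular points because $f$ and $g$ are regular there, and elsewhere because $\mathcal G$ is invertible. Applying $\lambda$ and using semidefiniteness, we obtain

$$H^0(\mathcal A)\cdot H^0(\mathcal G\otimes\mathcal A^{-1})\subset\mathcal Z\tag{14}$$

for $\mathcal A=\mathcal O(D)$.

Choose $a\in\{\gamma,\gamma+1\}$ with the parity of $\deg D_0$. The bundles just considered that have degree $a$ are Zariski dense in $\mathrm{Pic}^a$. To see this, let $D_1$ be the sum of $\gamma+1$ variable points $x_i$ and a fixed divisor of the required degree. The tuples $(x_i,\bar x_i)_i$ are Zariski dense among all tuples $(x_i,y_i)_i$ of smooth points, and the latter map dominantly to $\mathrm{Pic}^a$.

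Consider the dense open subset of $\mathrm{Pic}^a$ on which both section spaces in (14) have their least dimensions. There they form vector bundles [13, III.12], so (14) is a closed condition. Hence (14) holds on this whole subset. Since $a\ge\gamma$, it holds when $\mathcal A$ is defined by a sum of $a$ general points. Taking $1\in H^0(\mathcal A)$, we see that every section of $\mathcal G$ vanishing at those points lies in $\mathcal Z$.

Finally, choose $\dim H^0(\mathcal G)$ general points. Evaluation at these points is an isomorphism. Each member of the corresponding Lagrange basis vanishes at $a$ or more of them, by (13), and so lies in $\mathcal Z$. Thus $\mathcal Z=H^0(\mathcal G)$. This proves Claim B and the lemma. ∎

### Proof of Lemma 6

We use the argument of [12] for discrete measures. Define $f_0^X=f_0^Y=1$ and
$$f_{b+1}^X(z)=\sum_{y\in Y}\frac{f_b^Y(y)}{z-y},\qquad f_{b+1}^Y(z)=\sum_{x\in X}\frac{f_b^X(x)}{z-x}.$$

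Each vector of level at most $k$ is supported on $X$ or on $Y$. Those on $X$ are the restrictions of $z^af_b^X$ with $0\le a<n_b$, where $(n_b)$ consists of the positive terms of
$$(k+1,\ k-1,\ k-1,\ k-3,\ k-3,\ \dots).$$
Those on $Y$ are described in the same way by $f_b^Y$ and the sequence $(k,k,k-2,k-2,\dots)$. The positive terms of the two sequences sum to $|X|$ and $|Y|$, respectively. It therefore suffices to prove the following statement, together with its counterpart for $Y$ and $(0,1]$.

*Let $n_0\ge\dots\ge n_r\ge1$ have sum $\mu\le|X|$. If $\Phi=\sum_{b=0}^rp_bf_b^X$, with polynomials $p_b$ of degree less than $n_b$, has $\mu$ distinct zeros in $[-1,0)$, then all $p_b$ vanish.*

We prove both statements by induction on $r$. The case $r=0$ is clear. For $r\ge1$, let $w$ be the monic polynomial with the $\mu$ given zeros, and put $\Psi=\sum_{b\ge1}p_bf_{b-1}^Y$.

The finite poles of $\Phi$ are at most simple and lie in $Y$, with residues $\Psi(y)$. Also, $\Phi=O(z^{n_0-1})$ at infinity. For every polynomial $\pi$ of degree less than $\mu-n_0$, we thus have $\pi\Phi/w=O(z^{-2})$. The residue theorem gives
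$$\sum_{y\in Y}\frac{\pi(y)\Psi(y)}{w(y)}=0.$$

The polynomial $w$ has constant sign on $Y$. So $\Psi$ either vanishes on all of $Y$, or changes sign at least $\mu-n_0$ times along $Y$. Since $|X|$ and $|Y|$ differ by at most one, $\mu-n_0\le|Y|$. In both cases, $\Psi$ has at least $\mu-n_0$ distinct zeros in $(0,1]$. By induction, $p_b=0$ for $b\ge1$, and then $p_0=0$. The argument with $X$ and $Y$ exchanged is the same. ∎
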